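# Massart Bandits at the Maximin Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $k$-armed contextual bandit of Diakonikolas, Kontonis, Tzamos and Zarifis. An unknown linear function ranks the arms, and the mean rewards are only required to follow this ranking with gaps of at least $\Delta$. The best known polynomial-time agent beats a random arm by $(1-\frac1k)\Delta$ per round, up to an error of order $N^{5/6}$ over $N$ rounds. Treating the problem as an *imprecise bandit* in the sense of Kosoy, we aim at the lower prevision $\frac{k-1}{2}\Delta$, which is the most that any agent can guarantee. We give polynomial-time algorithms that attain it with regret of order $N^{2/3}$. We also prove that no polynomial-time agent has a smaller exponent, even with two arms and IID data, unless learning parity with noise in dimension $m$ can be solved in time $2^{O(\sqrt m)}$. With unlimited computation, the optimal exponent is $\frac12$.

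## 1 Notation

For a positive integer $k$, we write $[k]:=\{1,\dots,k\}$. The indicator of a condition $A$ is $\mathbf 1_A$.

For $v,w\in\mathbb R^d$, $v\cdot w$ is the inner product and $\|v\|$ the Euclidean norm. The standard basis is $e_1,\dots,e_d$, the closed unit ball is $\mathbb B$, and the transpose of a matrix $B$ is $B^{\mathrm t}$. We set $\operatorname{sgn}0:=0$.

The field with $2^b$ elements is $\mathbb F_{2^b}$. For vectors over $\mathbb F_2$, $\langle\cdot,\cdot\rangle$ is the inner product modulo 2.

The notation $\tilde O$ hides polylogarithmic factors in the parameters of the problem. Running times of our algorithms count arithmetic operations on real numbers, including square roots.

## 2 Background

### 2.1 Imprecise Bandits

A *credal set* is a closed convex set of probability distributions. The *lower prevision* of a function is its least expectation over that set. In the imprecise bandits of Kosoy [19], a hypothesis attaches a credal set to each arm, and nature may use a different member of the set on every round. Regret is measured against the largest lower prevision of an arm.

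For credal sets given by linear equations on the expected outcome, the IUCB algorithm of [19] has regret $\tilde O(\sqrt N)$. It keeps one hypothesis for a whole *cycle* of rounds and averages the outcomes. Linear constraints survive averaging, however nature varies its choices. A cycle with large regret therefore refutes a substantial part of the confidence set, and a volume argument limits the number of such cycles.

### 2.2 Massart Bandits

In a *Massart bandit*, also called a contextual bandit with monotone rewards [12], each round presents $k$ arms with feature vectors in $\mathbb R^d$. An unknown linear function ranks them with margin $\gamma$. A higher arm has a mean reward larger by at least $\Delta$, and otherwise the rewards in $[0,1]$ are chosen by an adversary. The *advantage* of an arm is its reward minus the average reward of all arms. Section 4 gives the formal definitions.

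**Theorem 2.1** (Diakonikolas–Kontonis–Tzamos–Zarifis [12]). *There is a polynomial-time agent whose expected total advantage over $N$ rounds is at least*
$$\frac{k-1}{k}\Delta N-O\!\left(\frac{(k\Delta)^{1/3}N^{5/6}}{\gamma}\right).$$

The leading term is argued in [12] to be tight for $k=2$. This leaves open the best leading term for $k\ge3$, and the best error exponent for every $k$.

### 2.3 Bandits with Expert Advice

An *expert* recommends an arm on every round. The Exp4 algorithm [2] has the following guarantee (see [6], Theorem 4.2).

**Theorem 2.2.** *Consider $M$ experts, $k$ arms and adversarial rewards in $[0,1]$. For every fixed expert, the expected total reward of Exp4 over $N$ rounds is at least that of the expert minus $\sqrt{2Nk\ln M}$.*

### 2.4 Learning Parity with Noise

An *LPN sample* with secret $P\in\mathbb F_2^m$ and noise rate $\zeta\in(0,\frac12)$ is a pair $(v,\langle v,P\rangle+e)$. Here $v$ is uniform in $\mathbb F_2^m$, and $e$ is an independent bit that equals 1 with probability $\zeta$. An algorithm with access to independent samples *solves LPN* if it accepts with probability $1-o(1)$ for every secret, and with probability $o(1)$ when the pairs are uniformly random.

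For constant $\zeta$, the fastest known algorithms take time $2^{O(m/\log m)}$ [5]. The assumption that time $2^{O(\sqrt m)}$ does not suffice is used in cryptography, for example in [22].

## 3 Motivation

Most efficient contextual bandit algorithms need a model of the reward itself. A Massart bandit only needs a model of the order of the arms.

**Example 3.1.** A website shows each visitor one of $k$ articles. A fixed linear score determines which article the visitor prefers. The click probabilities also depend on the hour, the news of the day and what the site showed earlier. These effects can shift and stretch the probabilities arbitrarily, provided that a preferred article stays ahead by $\Delta$.

A hypothesis here specifies a polytope of mean reward vectors, and hence a credal set. The imprecise bandit viewpoint says that the agent should earn the lower prevision of the best arm. For $k\ge3$, this exceeds the guarantee of Theorem 2.1.

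**Example 3.2.** Let $k=3$. Comparing the best arm separately with each of the others certifies an advantage of $(\Delta+\Delta)/3$, as in Theorem 2.1. However, the best arm beats the worst by $2\Delta$, because the middle arm lies between them. Its advantage is therefore at least $\Delta$.

For general $k$ the two quantities differ by a factor of $k/2$. We recover this factor by testing a hypothesis on the whole chain of neighbouring arms. A weighted sum of the constraints along the chain is linear in the rewards, so it can be accumulated over a cycle as in IUCB. We choose the weights and the randomization of the agent together, so that the violation of this sum equals the regret, apart from the cost of exploration.

Our agents explore at a fixed rate, which leads to the exponent $\frac23$. In other problems this exponent was later improved. For example, the $N^{2/3}$ bound of the Banditron [17] gave way to efficient $\tilde O(\sqrt N)$ bounds for surrogate losses [4, 16]. For Massart bandits, we show that any such improvement would break LPN.

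### Related Work

The benchmark, the cycles and the use of volume come from [19]. The theorems of [19] do not apply here, since they concern equality constraints without contexts. In fact, Theorem 7.2 of [19] shows that inequality constraints can force an exponent that tends to 1 with the dimension. General statistical bounds for the framework appear in [1], and its computational complexity is studied in [20].

Our convex test functions are weighted sums of leaky ReLU losses, a standard tool for Massart noise [11]. Weighting by inverse margins appears in [7, 8, 12, 13], and cutting planes for Massart noise in [8]. Randomizing more when the current margin is small is reminiscent of Gaptron [16]. Our ellipsoid update is a classical shallow cut [15]. The new ingredients in the upper bound are the chain of comparisons and the weights of subsection 5.1.

It is known that noisy halfspaces exhibit a quadratic sample barrier for statistical query algorithms [9, 10]. A related barrier for drifting halfspaces is shown for low-degree tests in [21]. Our hard instances use a rare positive class, as in [10]. Reductions from noisy parity through the Fourier expansion of a halfspace go back to [18], and our encoding resembles the reduction from dense to sparse noisy equations in [3]. Our lower bound covers all polynomial-time agents, including those that choose adaptively which rewards to observe.

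---

Section 4 defines the problem and computes its maximin value. Section 5 presents the main algorithm. Sections 6 and 7 state the upper and lower bounds, Section 8 specializes them, and Section 9 lists remaining questions. All proofs are in the appendices.

## 4 Setting

Fix integers $k\ge2$ and $d,N\ge1$, a margin $\gamma\in(0,1]$ and a gap $\Delta\in(0,\frac1{k-1}]$. The agent knows these unless we say otherwise. The true hypothesis is an unknown unit vector $\theta^*\in\mathbb R^d$.

On round $n$, nature chooses a context $X_n=(x_{n,1},\dots,x_{n,k})\in\mathbb B^k$ and a distribution on $[0,1]^k$ with mean $\mu_n$. Both may depend on the entire past. The agent sees $X_n$ and selects an arm $a_n\in[k]$, possibly at random. A reward vector $r_n$ is drawn from nature's distribution independently of this selection, and the agent observes only $r_{n,a_n}$.

**Assumption 1.** For all $n$ and $a\ne a'$, $\;|\theta^*\cdot(x_{n,a}-x_{n,a'})|\ge\gamma$.

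**Assumption 2.** For all $n$, $\mu_n\in K_{\theta^*}(X_n)$, where
$$K_\theta(X):=\left\{\mu\in[0,1]^k \;\middle|\; \mu_a-\mu_{a'}\ge\Delta\text{ whenever }\theta\cdot x_a>\theta\cdot x_{a'}\right\}.$$

Thus the credal set consists of all distributions with mean in $K_{\theta^*}(X_n)$. Define
$$\operatorname{adv}(a,r):=r_a-\frac1k\sum_{a'=1}^k r_{a'},\qquad V:=\frac{k-1}{2}\Delta .$$
Observe that $V\le\frac12$.

**Proposition 4.1.** *Let $X$ satisfy Assumption 1. The arm ranked first by $\theta^*$ has advantage at least $V$ for every $\mu\in K_{\theta^*}(X)$. For some $\mu\in K_{\theta^*}(X)$, no arm has advantage above $V$.*

So $V$ is the largest lower prevision, and even an agent that knows $\theta^*$ cannot guarantee more. The *expected regret* is
$$\mathrm{ERg}:=NV-\mathrm E\left[\sum_{n=1}^N\operatorname{adv}(a_n,r_n)\right].$$
In these terms, Theorem 2.1 gives $\mathrm{ERg}\le\frac{(k-1)(k-2)}{2k}\Delta N+O((k\Delta)^{1/3}N^{5/6}/\gamma)$, a bound that is linear in $N$ for $k\ge3$.

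Our upper bounds hold for every $\theta^*$ and every nature policy that satisfies both assumptions.

## 5 The Cycle-and-Cut Algorithm

### 5.1 Weights

We first describe one round. It uses a working hypothesis $\theta\in\mathbb R^d$ and an exploration rate $q\in(0,1]$. We omit the round index.

Sort the arms as $i_1,\dots,i_k$ by decreasing $\theta\cdot x_a$, breaking ties arbitrarily. For $j\in[k-1]$, put
$$u_j:=x_{i_j}-x_{i_{j+1}},\qquad s_j:=\theta\cdot u_j\ge0 .$$
Nature can make $s_j$ arbitrarily small. We therefore also use *padded* values $\bar s_j>0$ with $\bar s_j\ge s_j$, which each algorithm specifies.

If all the $s_j$ are positive, define
$$\beta:=\frac{(k-1)/2}{\sum_j(1-j/k)\,\bar s_j/s_j},\qquad A_j:=\frac{\beta\,(1-j/k)}{s_j}.$$
Otherwise, put $\beta:=0$, put $A_j:=(k-1)/(2\bar s_j)$ for the first $j$ with $s_j=0$, and let the other $A_j$ vanish. Since $\sum_j(1-j/k)=(k-1)/2$, in both cases $\beta\in[0,1]$, $A_j\ge0$ and
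$$A_js_j=\beta\left(1-\frac jk\right)\ \text{ for all } j,\qquad \sum_jA_j\bar s_j=\frac{k-1}2. \tag{5.1}$$

The agent selects $i_1$ with probability $(1-q)\beta$, and otherwise selects a uniformly random arm. The resulting probability of arm $a$ is $p_a\ge q/k$. Let $\hat r\in\mathbb R^k$ equal $r_a/p_a$ at the selected arm $a$ and zero elsewhere. The *outcome* of the round is
$$\hat y:=\sum_jA_j\left(\hat r_{i_j}-\hat r_{i_{j+1}}\right)u_j .$$

### 5.2 Algorithm

The confidence set is an ellipsoid $\mathcal C=\theta+B\mathbb B$, and its center is the working hypothesis. Let $\rho:=\frac1{2d}$. The *probes* of $\mathcal C$ are the $2d$ points $\theta\pm\rho Be_i$. The padding is
$$\bar s_j:=\frac1{2d}\sum_{v\text{ a probe}}|v\cdot u_j| . \tag{5.2}$$

The ellipsoid stays fixed during a cycle. The cycle ends when its $\tau$ outcomes contradict some probe by more than
$$h(\tau):=d^2k\left(3\sqrt{\eta\tau}+2\eta\right),\qquad\text{where }\ \eta:=\frac{k\Lambda}q,\quad\Lambda:=\ln(8dN^3).$$

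The ellipsoid is then *cut* along a vector $g\ne0$. With $\lambda:=\frac1{d+2}$ and $\nu:=B^{\mathrm t}g/\|B^{\mathrm t}g\|$, the cut replaces $(\theta,B)$ by
$$\theta':=\theta-\frac{\lambda(1-\rho)}{2(1+\lambda)}B\nu,\qquad B':=\sqrt{1+\lambda\rho+\frac{\lambda^2}4}\;B\left(I-\Big(1-\frac1{\sqrt{1+\lambda}}\Big)\nu\nu^{\mathrm t}\right). \tag{5.3}$$

> **Algorithm 1: Cycle-and-Cut**
>
> **Input:** $q\in(0,1]$ and a claimed gap $\Delta'\in[0,\frac1{k-1}]$.
>
> Set $\theta\leftarrow0$ and $B\leftarrow2I$. Repeat the following cycle.
>
> 1. Set $\tau\leftarrow0$, and $g_v\leftarrow0$ for every probe $v$.
> 2. Play a round as in subsection 5.1 with padding (5.2), and set $\tau\leftarrow\tau+1$.
> 3. For every probe $v$, set $g_v\leftarrow g_v+\Delta'\sum_jA_j\operatorname{sgn}(v\cdot u_j)\,u_j-\hat y$.
> 4. If $v\cdot g_v\le h(\tau)$ for every probe, return to step 2.
> 5. Otherwise, choose a probe with $v\cdot g_v>h(\tau)$ and cut along $g_v$.

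A round takes $O(kd^2+k\log k)$ operations.

## 6 Upper Regret Bounds

### 6.1 General Case

Denote
$$W:=55\,d^3k^{3/2}\sqrt{\Lambda\ln(4\sqrt d/\gamma)}.$$

**Theorem 6.1.** *Algorithm 1 with $\Delta'=\Delta$ satisfies*
$$\mathrm{ERg}\le qVN+W\sqrt{N/q}+\tfrac32 .$$
*For $q=\min\{1,(W^2/(V^2N))^{1/3}\}$, this gives*
$$\mathrm{ERg}\le29\,d^2k\left(V\Lambda\ln\frac{4\sqrt d}\gamma\right)^{1/3}N^{2/3}+\tfrac32 .$$

Appendix A contains the proof. The margin enters only through its logarithm, so it may be exponentially small.

### 6.2 Large Margin Case

For large $\gamma$, the margin itself can serve as the padding. The *gradient variant* starts from $\theta=0$ and plays each round as in subsection 5.1 with $\bar s_j:=\max(s_j,\gamma)$. It then updates
$$\theta\leftarrow\theta-\frac{\gamma\sqrt q}{3k^{3/2}\sqrt N}\left(\Delta\sum_jA_j\mathbf 1_{s_j>\gamma}\,u_j-\hat y\right).$$
A round takes $O(kd+k\log k)$ operations.

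**Theorem 6.2.** *For $q=\min\{1,(9k^3/(\gamma^2V^2N))^{1/3}\}$, the gradient variant satisfies*
$$\mathrm{ERg}\le5\,k\,V^{1/3}\gamma^{-2/3}N^{2/3}.$$

Like Theorem 2.1, this bound does not depend on $d$. It is proved in Appendix B.

### 6.3 Unknown Gap

If $\Delta$ is unknown, the value $V$ becomes part of the hypothesis, and we can be optimistic about it. The agent keeps an upper bound $U$ on $V$ and claims a value slightly below $U$. Too many cuts refute the claim. Let
$$L:=\left\lfloor8d(d+2)\ln(4\sqrt d/\gamma)\right\rfloor,\qquad R:=W\sqrt{N/q}.$$

> **Algorithm 2: Optimistic Cycle-and-Cut**
>
> **Input:** $q\in(0,1]$.
>
> Set $U\leftarrow\frac12$ and $\sigma\leftarrow\frac12$. Repeat the following.
>
> 1. Set $V'\leftarrow\max(U-\sigma,0)$ and start a fresh run of Algorithm 1 with $\Delta'=2V'/(k-1)$.
> 2. Stop the run when it has made $L+1$ cuts or lasted $\lceil2R/\sigma\rceil$ rounds.
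> 3. If it made $L+1$ cuts, it is *refuted*: set $U\leftarrow V'$ and $\sigma\leftarrow2\sigma$.
> 4. Otherwise it *survives*: set $\sigma\leftarrow\sigma/2$.

**Theorem 6.3.** *For $N\ge2$, Algorithm 2 satisfies*
$$\mathrm{ERg}\le\tfrac12qN+19\,W\sqrt{N/q}\,\log_2N+\tfrac32 .$$
*A choice of $q$ that does not depend on $\Delta$ gives $\mathrm{ERg}=\tilde O(d^2kN^{2/3})$.*

This is also proved in Appendix B.

## 7 Lower Regret Bounds

### 7.1 Conjunction Instances

Both lower bounds use the following two-armed instances, whose rounds are IID.

**Definition 7.1.** Fix $\Delta\le\frac12$, an integer $J\ge1$, a finite alphabet $\Sigma$ with at least two letters, and sets $Y_1,\dots,Y_J\subseteq\Sigma$. Put $d:=J|\Sigma|$, and index coordinates by $[J]\times\Sigma$. On each round of the *conjunction instance*, $z$ is drawn uniformly from $\Sigma^J$.

- The *safe* arm has feature vector $0$ and reward $\frac12$.
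- The *risky* arm has feature vector $\frac1J\sum_ie_{(i,z_i)}$ and a Bernoulli reward with mean
$$\tfrac12-\Delta+2\Delta\prod_{i=1}^J\mathbf 1_{z_i\in Y_i}.$$

The *null instance* is the one in which every $Y_i$ is empty.

**Proposition 7.1.** *Every conjunction instance satisfies Assumptions 1 and 2 with $\gamma=1/(2d^2)$. Its expected regret is $\Delta$ times the expected number of rounds on which the worse arm is selected.*

### 7.2 Unlimited Computation

**Proposition 7.2.** *There is an agent that satisfies $\mathrm{ERg}\le\sqrt{2Nkd\ln(7/\gamma)}$ in the setting of Section 4. Conversely, for $N=4^J$ and $\Delta\le\frac12$, every agent has $\mathrm{ERg}\ge\Delta\sqrt N/8$ on some conjunction instance with $d=\log_2N$.*

Both propositions are proved in Appendix C.

### 7.3 Polynomial Time

**Theorem 7.1.** *Fix a rational $\Delta\in(0,\frac18)$ and constants $C,\epsilon>0$. Suppose that an agent runs in total time at most $(dN)^C$ and satisfies*
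$$\mathrm{ERg}\le d^{\,C}N^{\frac23-\epsilon}$$
*for every $N$ and every conjunction instance with gap $\Delta$. Then LPN in dimension $m$ with noise rate $\frac12-4\Delta$ can be solved in time $2^{O(\sqrt m)}$.*

The proof is in Appendix D. It uses the agent as a black box, so the LPN algorithm runs in the same model of computation as the agent.

Call an exponent $\alpha$ *attainable* if some agent guarantees $\mathrm{ERg}\le\operatorname{poly}(d,k,1/\gamma)N^\alpha$. Theorem 6.2, Theorem 7.1 and the two propositions above give the following.

**Corollary 7.1.** *The least attainable exponent is $\frac12$. If LPN with some constant rational noise rate cannot be solved in time $2^{O(\sqrt m)}$, then the least exponent attainable in polynomial time is $\frac23$.*

## 8 Special Cases

### 8.1 Evenly Spaced Rewards

Suppose that neighbouring arms in the true ranking always differ by exactly $\Delta$, while the common level of the rewards moves arbitrarily. Then the best arm has advantage exactly $V$, so $\mathrm{ERg}$ is the ordinary regret against the best arm of each round. Conjunction instances are of this kind. Hence Corollary 7.1 holds for ordinary regret on this class.

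### 8.2 Generalized Linear Rewards

The proof of Proposition 7.1 shows that, in a conjunction instance, an arm with feature vector $x$ has mean reward
$$\tfrac12+2\Delta\max\left(w\cdot x,-\tfrac12\right)$$
for a fixed $w$ with $\|w\|\le d^2$. This is a stationary generalized linear bandit whose link function is a known shifted ReLU. Theorem 7.1 therefore also applies to that model.

## 9 Summary

We showed that a polynomial-time agent can earn the full maximin advantage $\frac{k-1}2\Delta$ in a Massart bandit, with regret of order $N^{2/3}$. Under the LPN assumption this exponent is optimal for efficient agents, although exponent $\frac12$ is statistically possible. Several questions remain.

- We have not determined the best dependence on $d$, $k$ and $\gamma$.
- Our reduction needs subexponential hardness of LPN. We do not know whether polynomial hardness is enough.
- The weights (5.1) use the fact that every rank has the same guaranteed gap. It is open whether the maximin value is efficiently attainable when the gap depends on the rank.

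## A Main Upper Bound

The argument has four steps.

- Each round defines a convex function of the hypothesis, which is at most zero near $\theta^*$.
- The average of this function over the probes is the regret of the round, apart from exploration.
- Over a cycle of length $\tau$, the outcomes estimate the sum of these functions to within $h(\tau)$. So a cycle accrues little regret before it ends.
- Every cut keeps a neighbourhood of $\theta^*$ and reduces the volume, so there are few cycles.

### A.1 A Single Round

For an ordering $i_1,\dots,i_k$ of the arms, write $\delta_j:=\mu_{i_j}-\mu_{i_{j+1}}$. Then
$$\operatorname{adv}(i_1,\mu)=\frac1k\sum_{l=1}^k\sum_{j<l}\delta_j=\sum_{j=1}^{k-1}\left(1-\frac jk\right)\delta_j . \tag{A.1}$$

*Proof of Proposition 4.1.* Use the ordering given by $\theta^*$. Every $\delta_j$ is at least $\Delta$, so (A.1) is at least $V$. The vector with $\mu_{i_j}=(k-j)\Delta$ lies in $K_{\theta^*}(X)$ and gives equality. For this vector, the other arms have smaller advantage. ∎

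From here on, the ordering is that of subsection 5.1. Let $\mathrm E_n$ denote expectation conditional on the past and on nature's choices for round $n$. The expected outcome is
$$y_n:=\mathrm E_n[\hat y_n]=\sum_jA_j\delta_ju_j .$$
Let $\theta_n$ be the working hypothesis on round $n$, and put $\psi_n:=\theta_n\cdot y_n$. The first lemma expresses regret through these numbers.

**Lemma A.1.** *For any padding, $|\psi_n|\le1$ and*
$$\mathrm{ERg}=qVN+(1-q)\,\mathrm E\left[\sum_{n=1}^N(V-\psi_n)\right].$$

*Proof.* By (5.1) and (A.1),
$$\psi_n=\sum_jA_js_j\delta_j=\beta\operatorname{adv}(i_1,\mu_n),$$
so $|\psi_n|\le1$. A uniformly random arm has expected advantage zero. Hence $\mathrm E_n[\operatorname{adv}(a_n,r_n)]=(1-q)\psi_n$, and the identity follows by summation. ∎

Next, we turn the credal set into an inequality on $y_n$. We call the $2d$ points $\theta^*\pm\frac\gamma2e_i$ the *anchors*.

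**Lemma A.2.** *If $w$ is $\theta^*$ or an anchor, then $w\cdot y_n\ge\Delta\sum_jA_j|w\cdot u_j|$.*

*Proof.* Since $\|u_j\|\le2$, we have $|(w-\theta^*)\cdot u_j|\le\gamma\le|\theta^*\cdot u_j|$. Thus $w\cdot u_j$ either vanishes or has the sign of $\theta^*\cdot u_j$. By Assumption 2, $\delta_j$ has that sign too, and $|\delta_j|\ge\Delta$. Therefore $\delta_j(w\cdot u_j)\ge\Delta|w\cdot u_j|$. Multiply by $A_j$ and sum. ∎

The following lemma controls the noise caused by bandit feedback.

**Lemma A.3.** *Let $\|\cdot\|_*$ be a seminorm fixed before the arm is selected, and let $b:=\sum_jA_j\|u_j\|_*$. Then*
$$\|y_n\|_*\le b,\qquad\|\hat y_n\|_*\le\frac{kb}q,\qquad\mathrm E_n\|\hat y_n\|_*^2\le\frac{2kb^2}q .$$

*Proof.* The first bound holds because $|\delta_j|\le1$. Put $b_j:=A_j\|u_j\|_*$ for $j\in[k-1]$, and $b_0=b_k=0$. If arm $i_j$ is selected, then
$$\|\hat y_n\|_*\le\frac{b_{j-1}+b_j}{p_{i_j}}\le\frac{kb}q .$$
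Consequently,
$$\mathrm E_n\|\hat y_n\|_*^2\le\sum_{j=1}^k\frac{(b_{j-1}+b_j)^2}{p_{i_j}}\le\frac kq\cdot b\cdot2b .\qquad∎$$

### A.2 A Single Cycle

The padding (5.2) controls the scores of all points of the ellipsoid.

**Lemma A.4.** *In Algorithm 1, $\bar s_j>0$ and $\bar s_j\ge s_j$. Moreover, every $w\in\mathcal C$ satisfies*
$$\sum_jA_j|w\cdot u_j|\le\tfrac32d^2k .$$

*Proof.* The identity $|a+b|+|a-b|=2\max(|a|,|b|)$ gives
$$\bar s_j=\frac1d\sum_{i=1}^d\max\left(s_j,\ \rho\,|(B^{\mathrm t}u_j)_i|\right)\ge\max\left(s_j,\frac{\|B^{\mathrm t}u_j\|}{2d^2}\right).$$
This is positive, because (5.3) keeps $B$ invertible and $u_j\ne0$ by Assumption 1. For $w\in\mathcal C$,
$$|w\cdot u_j|\le s_j+\|B^{\mathrm t}u_j\|\le3d^2\bar s_j .$$
Now use the second equation in (5.1). ∎

We use the martingale form of Bernstein's inequality.

**Theorem A.1** (Freedman [14]). *Let $D_1,\dots,D_\tau$ be martingale differences with $|D_n|\le M$ and conditional variances at most $S^2$. For any $\Lambda>0$,*
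$$\Pr\left[\Big|\sum_nD_n\Big|>\sqrt{2\tau S^2\Lambda}+\tfrac23M\Lambda\right]\le2e^{-\Lambda}.$$

To cover Algorithm 2 as well, we allow the $N$ rounds to be divided among consecutive runs of Algorithm 1 with the same $q$. The starting time and claimed gap of each run may depend on the past.

**Lemma A.5.** *The following event $\mathcal G$ has probability at least $1-1/N$. For every cycle, every $\tau$ up to its length, and every probe or anchor $w$ that lies in the cycle's ellipsoid,*
$$\Big|\sum_n w\cdot(y_n-\hat y_n)\Big|\le h(\tau),$$
*where the sum is over the first $\tau$ rounds of the cycle.*

*Proof.* Fix a round $T$ and a length $\tau\le N-T+1$. Let $w$ be one of the $2d$ anchors or one of the $2d$ probes in use on round $T$. For $T\le n<T+\tau$, define $D_n:=w\cdot(y_n-\hat y_n)$ if round $n$ belongs to a cycle that began at $T$ and whose ellipsoid contains $w$. Otherwise define $D_n:=0$. This condition is determined before round $n$, so the $D_n$ are martingale differences.

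Apply Lemma A.3 to the seminorm $u\mapsto|w\cdot u|$. By Lemma A.4, with $b:=\frac32d^2k$, we may take $M=2kb/q$ and $S^2=2kb^2/q$. The threshold in Theorem A.1 is then
$$2b\sqrt{\eta\tau}+\tfrac43b\eta=h(\tau).$$
A union bound over $T$, $\tau$ and $w$ gives failure probability at most $8dN^2e^{-\Lambda}=1/N$. ∎

### A.3 Counting the Cycles

We verify the shallow cut directly.

**Lemma A.6.** *Let $v$ be a probe of $\mathcal C$, let $g\ne0$, and let $\mathcal C'$ be the ellipsoid given by (5.3). Then*
$$\{w\in\mathcal C\mid w\cdot g\le v\cdot g\}\subseteq\mathcal C',\qquad\operatorname{vol}\mathcal C'\le e^{-1/(8(d+2))}\operatorname{vol}\mathcal C .$$

*Proof.* Take $w=\theta+Bz$ with $\|z\|\le1$ and $w\cdot g\le v\cdot g$. Write $z=t\nu+z_\perp$ with $z_\perp\cdot\nu=0$. Since $(v-\theta)\cdot g\le\rho\|B^{\mathrm t}g\|$, we have $-1\le t\le\rho$. Adding $\lambda(t+1)(t-\rho)\le0$ to $t^2+\|z_\perp\|^2\le1$ and completing the square gives
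$$(1+\lambda)\left(t+\frac{\lambda(1-\rho)}{2(1+\lambda)}\right)^2+\|z_\perp\|^2\le1+\lambda\rho+\frac{\lambda^2}4 .$$
This says that $w\in\mathcal C'$. The square of the volume ratio is
$$\frac{(1+\lambda\rho+\lambda^2/4)^d}{1+\lambda}\le\exp\left(\frac\lambda2+\frac{d\lambda^2}4-\lambda+\frac{\lambda^2}2\right)=e^{-\lambda/4}.\qquad∎$$

The next lemma combines these facts. Recall $L$ and $R$ from subsection 6.3.

**Lemma A.7.** *Assume $\mathcal G$. Consider a run of Algorithm 1 with claimed gap $\Delta'$, and let $V':=\frac{k-1}2\Delta'$.*

1. *If $\Delta'\le\Delta$, the run makes at most $L$ cuts.*
2. *If the run has at most $L+1$ cycles, then the sum of $V'-\psi_n$ over its rounds is at most $R$, whatever the value of $\Delta'$.*

*Proof.* For the first $\tau$ rounds of a cycle, define
$$F_\tau(w):=\sum_n\Big(\Delta'\sum_jA_{n,j}|w\cdot u_{n,j}|-w\cdot y_n\Big).$$
Define $\hat F_\tau$ in the same way with $\hat y_n$ in place of $y_n$. By step 3 of the algorithm, every probe $v$ and every $w\in\mathbb R^d$ satisfy
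$$v\cdot g_v=\hat F_\tau(v),\qquad w\cdot g_v\le\hat F_\tau(w). \tag{A.2}$$

**Part 1.** The initial ellipsoid contains all the anchors. Suppose that the current ellipsoid contains them, and that it is cut along $g_v$ after $\tau$ rounds. For an anchor $w$, Lemma A.2 and $\Delta'\le\Delta$ give $F_\tau(w)\le0$. By (A.2) and $\mathcal G$,
$$w\cdot g_v\le\hat F_\tau(w)\le h(\tau)<v\cdot g_v .$$
By Lemma A.6, $w$ lies in the next ellipsoid.

Every ellipsoid of the run therefore contains the convex hull of the anchors, and hence a ball of radius $\gamma/(2\sqrt d)$. After $c$ cuts, comparing volumes gives
$$2^de^{-c/(8(d+2))}\ge\left(\frac\gamma{2\sqrt d}\right)^d,$$
so $c\le L$.

**Part 2.** The average of the probes is $\theta$. By (5.2) and (5.1),
$$\frac1{2d}\sum_{v\text{ a probe}}F_\tau(v)=\sum_n\Big(\Delta'\sum_jA_{n,j}\bar s_{n,j}-\theta\cdot y_n\Big)=\sum_n(V'-\psi_n). \tag{A.3}$$

Consider a cycle of length $\tau$, complete or not. We claim that its contribution to the sum is at most $11d^2k\sqrt{\eta\tau}$. Each round contributes at most $\frac32$, which proves the claim when $\tau<\eta$.

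Now let $\tau\ge\eta$. In particular $\tau\ge2$, and the cycle did not end after $\tau-1$ rounds. So $\hat F_{\tau-1}(v)\le h(\tau-1)$ for every probe, and $\mathcal G$ gives $F_{\tau-1}(v)\le2h(\tau-1)$. By (A.3), the cycle contributes at most
$$2h(\tau)+\tfrac32\le10d^2k\sqrt{\eta\tau}+\tfrac32\le11d^2k\sqrt{\eta\tau}.$$

The lengths of the cycles add up to at most $N$. By the Cauchy–Schwarz inequality, the total is at most $11d^2k\sqrt{\eta(L+1)N}$. Since $L+1\le25d^2\ln(4\sqrt d/\gamma)$, this is at most $R$. ∎

*Proof of Theorem 6.1.* On $\mathcal G$, the two parts of Lemma A.7 give $\sum_n(V-\psi_n)\le R$. Outside $\mathcal G$, the sum is at most $\frac32N$. Lemmas A.1 and A.5 now give the first bound.

If the stated $q$ is below 1, then $qVN$ and $W\sqrt{N/q}$ both equal $V^{1/3}W^{2/3}N^{2/3}$. If $q=1$, then $V^2N\le W^2$, and Lemma A.1 gives $\mathrm{ERg}=VN\le V^{1/3}W^{2/3}N^{2/3}$. The second bound follows because $2\cdot55^{2/3}<29$. ∎

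## B The Two Variants

### B.1 Large Margin

The margin allows us to raise the test function near a tie without changing its value at $\theta^*$.

*Proof of Theorem 6.2.* For round $n$, define the convex function
$$f_n(w):=\Delta\sum_jA_j\max(|w\cdot u_j|,\gamma)-w\cdot y_n .$$
Equation (5.1) gives $f_n(\theta_n)=V-\psi_n$. Assumption 1 and Lemma A.2 give $f_n(\theta^*)\le0$.

Let $\hat g_n:=\Delta\sum_jA_j\mathbf 1_{s_j>\gamma}u_j-\hat y_n$. Then $\mathrm E_n[\hat g_n]$ is a subgradient of $f_n$ at $\theta_n$, and so
$$V-\psi_n\le\mathrm E_n[\hat g_n]\cdot(\theta_n-\theta^*).$$

Since $\bar s_j\ge\gamma$ and $\|u_j\|\le2$, equation (5.1) gives $b:=\sum_jA_j\|u_j\|\le k/\gamma$. By Lemma A.3,
$$\mathrm E_n\|\hat g_n\|^2\le2b^2+\frac{4kb^2}q\le G^2,\qquad\text{where } G:=\frac{3k^{3/2}}{\gamma\sqrt q}.$$

The update is $\theta_{n+1}=\theta_n-\alpha\hat g_n$ with $\alpha=1/(G\sqrt N)$. Expanding $\|\theta_{n+1}-\theta^*\|^2$ and summing over $n$, we obtain
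$$\sum_n\hat g_n\cdot(\theta_n-\theta^*)\le\frac1{2\alpha}+\frac\alpha2\sum_n\|\hat g_n\|^2 .$$
Hence $\mathrm E\sum_n(V-\psi_n)\le G\sqrt N$, and Lemma A.1 gives
$$\mathrm{ERg}\le qVN+\frac{3k^{3/2}}\gamma\sqrt{N/q}.$$
Finish as in the proof of Theorem 6.1, with $3k^{3/2}/\gamma$ in place of $W$, using $2\cdot3^{2/3}<5$. ∎

### B.2 Unknown Gap

A claim that survives although it is well above $V$ earns a surplus. This surplus pays for a later refutation.

*Proof of Theorem 6.3.* Assume $\mathcal G$, and write $D:=U-V$. By part 1 of Lemma A.7, a refuted run has $V'>V$. For such a run, $V'=U-\sigma$ and $\sigma<D$, and the refutation lowers $D$ by $\sigma$. It follows that $D$ is non-increasing and stays in $[0,\frac12)$. Since $\sigma$ is a power of two, it never exceeds $\frac12$. A surviving run has $2R/\sigma\le N$, and $R\ge1$, so $\sigma$ never falls below $1/N$.

Define the *loss* of a run as the sum of $V-\psi_n$ over its rounds. Every run has at most $L+1$ cycles, and $V-V'\le\sigma-D$. By part 2 of Lemma A.7, a run of length $t$ has loss at most $R+(\sigma-D)t$. In particular:

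- Every run has loss at most $4R$.
- A refuted run has loss at most $R$.
- A surviving run with $D\ge2\sigma$ has loss at most $-R$.

The level $\log_2(1/\sigma)$ starts at 1 and stays in $[1,\log_2N]$. It rises by one after a survival and falls by one after a refutation. Pair each refuted run at level $l+1$ with the most recent surviving run at level $l$. These pairs are disjoint. At most $\log_2N$ runs remain unpaired, including a last run interrupted by the horizon.

Consider a pair whose surviving run had parameters $\sigma$ and $D$. If $D\ge2\sigma$, the pair has total loss at most zero. Otherwise, call the pair *costly*. Its loss is at most $5R$.

The refuted run of a costly pair has step $\sigma/2>D/4$. Since $D$ is non-increasing, this refutation multiplies the current value of $D$ by at most $\frac34$. Just before any refutation, $1/N<D<\frac12$. The number of costly pairs is therefore at most
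$$1+\log_{4/3}(N/2)\le3\log_2N .$$

The total loss on $\mathcal G$ is thus at most $(4+15)R\log_2N$. Lemmas A.1 and A.5, with $V\le\frac12$, give the first bound. For the second, choose $q$ as in Theorem 6.1, replacing $V$ by $\frac12$ and $W$ by $19W\log_2N$. ∎

## C Conjunction Instances and Unlimited Computation

*Proof of Proposition 7.1.* Define $w\in\mathbb R^{[J]\times\Sigma}$ by $w_{(i,c)}:=\frac12-J\,\mathbf 1_{c\notin Y_i}$. Then $0<\|w\|\le J\sqrt d\le d^2$. The feature vector $x$ of the risky arm lies in $\mathbb B$ and satisfies
$$w\cdot x=\tfrac12-\left|\{i\mid z_i\notin Y_i\}\right| .$$
This equals $\frac12$ when the risky arm has mean $\frac12+\Delta$. It is at most $-\frac12$ when the mean is $\frac12-\Delta$. The safe arm has score 0 and mean $\frac12$. So both assumptions hold with $\theta^*:=w/\|w\|$ and $\gamma=1/(2d^2)$.

The better arm has advantage $\Delta/2=V$ and the worse arm has advantage $-\Delta/2$, which gives the formula for regret. ∎

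*Proof of Proposition 7.2.* The unit sphere has a $\frac\gamma3$-net of size at most $(1+6/\gamma)^d\le(7/\gamma)^d$. Regard each point of the net as an expert that recommends the arm it ranks first. The point nearest to $\theta^*$ changes every score difference by at most $\frac23\gamma$, so it always recommends the true top arm. Proposition 4.1 and Theorem 2.2 give the upper bound.

For the lower bound, take $\Sigma=\{0,1\}$ and $N=4^J$. Run the agent on the null instance. Let $n(z)$ be the number of appearances of $z$, and let $Z$ be the set of those $z$ on which the risky arm is ever selected. If $\mathrm E|Z|\ge2^J/8$, the null instance already has regret at least $\Delta\sqrt N/8$.

Suppose instead that $\mathrm E|Z|<2^J/8$. We have $\mathrm E\sum_zn(z)^2=N+N(N-1)2^{-J}\le2N^22^{-J}$. By the Cauchy–Schwarz inequality,
$$\mathrm E\sum_{z\in Z}n(z)\le\sqrt{\mathrm E|Z|\cdot2N^22^{-J}}\le\frac N2 .$$

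For $z^*\in\Sigma^J$, consider the instance with $Y_i=\{z_i^*\}$. Couple it with the null instance by using the same contexts, the same coins for the agent, and the same rewards whenever $z\ne z^*$. If $z^*\notin Z$, the agent acts identically in both, so it selects the worse arm at least $n(z^*)$ times in the new instance. Averaged over $z^*$, the regret is at least
$$\Delta\,2^{-J}\,\mathrm E\sum_{z\notin Z}n(z)\ge\frac{\Delta\sqrt N}2 .\qquad∎$$

## D Lower Bound for Polynomial Time

A conjunction of $J$ bits is the average of $2^J$ parities. We separate these into the few short parities and the many long ones, and argue as follows.

- An agent with small regret selects the risky arm rarely on the null instance, and much more often when a conjunction is planted.
- Deleting the short parities changes every mean reward by only about $2^{-J}$. An agent needs about $2^{2J}$ risky selections to notice this, however it chooses them.
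- The environment with only the long parities can be simulated from LPN samples. On uniformly random samples, the same simulation produces the null instance.

The intermediate environment need not satisfy Assumption 2, and we never apply the regret guarantee to it.

### D.1 The Construction

By decreasing $\epsilon$, assume that $1/\epsilon$ is an integer and at least 2. Let $H$ be the binary entropy function, in bits. Fix a multiple $K$ of $1/\epsilon$ with
$$H(1/K)\le\epsilon/4,\qquad C/K\le\epsilon .$$
Given the LPN dimension $m$, set
$$b:=\lceil\sqrt m\,\rceil,\qquad J:=Kb,\qquad M:=2^{(2-\epsilon)J},\qquad N:=2^{J+1}M .$$
Asymptotic notation refers to $m\to\infty$, so we may assume $J\le2^b$. We may also assume $m=b^2$: append uniformly random coordinates to each sample vector, and zeros to the secret.

Let $\Sigma:=\mathbb F_2^b$, so that $d=J2^b$. Identify $\Sigma$ with $\mathbb F_{2^b}$ as a vector space over $\mathbb F_2$, and fix distinct $\alpha_1,\dots,\alpha_J\in\mathbb F_{2^b}$. Read a secret $P\in\mathbb F_2^{b^2}$ as the coefficient list of a polynomial over $\mathbb F_{2^b}$ of degree less than $b$. For $z\in\Sigma^J$ and $S\subseteq[J]$, define
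$$\chi_S(z):=(-1)^{\sum_{i\in S}\langle z_i,P(\alpha_i)\rangle},\qquad\phi(z):=2^{-J}\sum_{S\subseteq[J]}\chi_S(z),\qquad\tilde\phi(z):=2^{-J}\sum_{|S|\ge b}\chi_S(z).$$

We have $\phi=\prod_i\frac12(1+\chi_{\{i\}})$. So $\phi$ is the indicator of $Y_1\times\dots\times Y_J$, where
$$Y_i:=\{c\in\Sigma\mid\langle c,P(\alpha_i)\rangle=0\}.$$
Each $Y_i$ contains at least half of $\Sigma$, and hence $\Pr[\phi(z)=1]\ge2^{-J}$. Also $|\tilde\phi|\le1$, and for every $z$,
$$|\phi(z)-\tilde\phi(z)|\le2^{-J}\sum_{l<b}\binom Jl\le2^{-(1-H(1/K))J}\le2^{-(1-\epsilon/4)J}=:\kappa . \tag{D.1}$$

We compare three environments. All have the contexts and the safe arm of Definition 7.1. They differ in the mean of the risky arm's Bernoulli reward.

| Environment | Mean of the risky arm |
|---|---|
| null | $\frac12-\Delta$ |
| planted | $\frac12-\Delta+2\Delta\,\phi(z)$ |
| truncated | $\frac12-\Delta+2\Delta\,\tilde\phi(z)$ |

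Let $\mathcal E$ be the event that the agent selects the risky arm at least $M$ times in $N$ rounds. All estimates below are uniform in $P$.

### D.2 Proof of the Lower Bound

The regret guarantee separates the first two environments.

**Lemma D.1.** *$\Pr_{\mathrm{null}}[\mathcal E]=o(1)$ and $\Pr_{\mathrm{planted}}[\mathcal E]=1-o(1)$.*

*Proof.* Both environments are conjunction instances. We have $d^C\le J^C2^{\epsilon J}$ and $N\le2^{3J+1}$. By Proposition 7.1, in each of them the expected number of selections of the worse arm is at most
$$\frac{d^CN^{2/3-\epsilon}}\Delta\le\frac2\Delta J^C2^{(2-2\epsilon)J}=o(M).$$
In the null instance the risky arm is always worse, so Markov's inequality gives the first claim.

In the planted instance, the number of rounds with $\phi(z)=1$ stochastically dominates a binomial variable of mean $N2^{-J}=2M$. By Chebyshev's inequality, it is at least $\frac32M$ with probability at least $1-8/M$. If this happens and $\mathcal E$ fails, the agent selects the worse arm more than $M/2$ times. By Markov's inequality, that has probability $o(1)$. ∎

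The next lemma is purely statistical, and holds even for an agent that knows $P$.

**Lemma D.2.** *$\left|\Pr_{\mathrm{planted}}[\mathcal E]-\Pr_{\mathrm{truncated}}[\mathcal E]\right|=o(1)$.*

*Proof.* Stop the interaction at the $M$-th risky selection, or after round $N$ if there is none. The stopped transcript determines $\mathcal E$.

The contexts, the agent's selections and the safe rewards have the same conditional laws in both environments. For a risky reward, let $p$ and $p'$ be its planted and truncated means. Then $p'\in[\frac18,\frac58]$, and $|p-p'|\le2\Delta\kappa\le\kappa/4$ by (D.1). The Kullback–Leibler divergence between the two Bernoulli laws is at most
$$\frac{(p-p')^2}{p'(1-p')}\le\frac{\kappa^2}{16}\cdot\frac{64}7\le\kappa^2 .$$

The stopped transcript contains at most $M$ risky rewards. By the chain rule, the divergence between its two laws is at most $M\kappa^2=2^{-\epsilon J/2}$. Pinsker's inequality completes the proof. ∎

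Finally, we simulate the truncated environment without knowing the secret.

**Lemma D.3.** *There is a procedure that uses at most one sample and time $2^{O(b)}$, and outputs $z\in\Sigma^J$ together with a reward for the risky arm. On an LPN sample with secret $P$ and noise rate $\frac12-4\Delta$, the output is distributed as a round of the truncated environment. On a uniformly random sample, it is distributed as a round of the null instance.*

*Proof.* For $S\subseteq[J]$, let $T_S:\Sigma^J\to\mathbb F_2^{b^2}$ be the $\mathbb F_2$-linear map determined by
$$\langle T_Sz,Q\rangle=\sum_{i\in S}\langle z_i,Q(\alpha_i)\rangle\qquad\text{for all }Q\in\mathbb F_2^{b^2}.$$
This map does not depend on $P$. Its transpose evaluates a polynomial at the points $\alpha_i$ with $i\in S$. A nonzero polynomial of degree less than $b$ has fewer than $b$ roots. So for $|S|\ge b$ the transpose is injective, and $T_S$ is onto.

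The procedure tosses a fair coin and independently draws a uniform $S\subseteq[J]$. There are three cases.

1. On tails, it outputs a uniform $z$ and an independent Bernoulli reward of mean $\frac12-2\Delta$.
2. On heads with $|S|<b$, it outputs a uniform $z$ and an independent Bernoulli reward of mean $\frac12$.
3. On heads with $|S|\ge b$, it takes a sample $(v,c)$. Using Gaussian elimination, it draws $z$ uniformly from the solutions of $T_Sz=v$. It outputs $z$ and the reward $\mathbf 1_{c=0}$.

In case 3, $v$ is uniform and $T_S$ is onto, so $z$ is uniform. Thus $z$ is uniform and independent of the coin and of $S$.

For an LPN sample, $(-1)^{\langle v,P\rangle}=\chi_S(z)$, and the noise bit is independent of $(z,S)$. Given $z$ and $S$, the reward in case 3 therefore has mean $\frac12+4\Delta\chi_S(z)$. Averaging over the coin and $S$, the mean given $z$ is
$$\tfrac12\left(\tfrac12-2\Delta\right)+\tfrac12\left(\tfrac12+4\Delta\tilde\phi(z)\right)=\tfrac12-\Delta+2\Delta\tilde\phi(z).$$
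For a uniformly random sample, the reward in case 3 has conditional mean $\frac12$, and the mean given $z$ is $\frac12-\Delta$. ∎

*Proof of Theorem 7.1.* Run the agent for $N$ rounds generated independently by Lemma D.3, and accept if $\mathcal E$ occurs. On uniformly random samples, the acceptance probability is $o(1)$ by Lemma D.1. On LPN samples with any secret, it is $1-o(1)$ by Lemmas D.1 and D.2.

Every sequence of contexts and rewards in the simulation has positive probability under the null instance, so the agent's time bound applies throughout. The total time is
$$(dN)^C+N2^{O(b)}=2^{O(b)}=2^{O(\sqrt m)} .\qquad∎$$
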